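\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amsfonts}
\begin{document}
\title{Scheduling many types of jobs with purely quadratic batch times within twice the minimum makespan}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Scheduling many types of jobs}
\institute{}
\maketitle

\begin{abstract}
We study makespan minimization for $d$ types of jobs on $p$ unrelated machines that overheat. A maximal run of jobs of one type on a machine is a batch, and a batch of $x$ jobs of type $i$ occupies machine $v$ for $k^i_vx^2$ time units. Cao and Jin solved the case $d=2$ in time polynomial in the numbers of jobs and machines. We give a deterministic $2$-approximation algorithm for arbitrary $d$, which runs in polynomial time even if the numbers of jobs are written in binary. The problem contains $R||C_{max}$, so any smaller constant would also improve the ratio $2$ of Lenstra, Shmoys and Tardos. We also prove that every integer point in the convex hull of the job vectors that can be finished in time $L$ can be finished in time $2L$, and that this constant is best possible. These results assume that starting a batch costs no extra time. With arbitrary overheads for starting a batch, we obtain a $10$-approximation.
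\end{abstract}

\section{Introduction}

There are $d$ types of jobs, with $n_i$ jobs of type $i$, and there are $p$ machines. A schedule distributes the jobs to the machines and orders the jobs of each machine. A maximal run of consecutive jobs of one type is a \emph{batch}; thus batches are non-empty, and neighbouring batches have different types. A machine heats up during a batch and recovers when the type changes. On machine $v$, a batch of $x$ jobs of type $i$ takes
$$t^i_v+k^i_vx^2$$
time units, where $k^i_v\geq 1$ and the \emph{overhead} $t^i_v\geq 0$ are integers. The goal is to minimize the makespan. All numbers, including $n_1,\ldots,n_d$, are written in binary. A vector in $\mathbb{Z}_{\geq0}^d$ that lists a number of jobs for each type is a \emph{task-combination}. A schedule is output as one task-combination per machine, together with the number of batches of each type.

This model is due to Cao and Jin \cite{CaoJin}, who treat $d=2$. They prove that if $n_1$ and a time bound $L$ are fixed, the feasible values of $n_2$ form an interval. This gives an exact dynamic program, whose running time is polynomial in $p$ and the number of jobs. For three types the interval property is false (Section~\ref{sect:tight}). For arbitrary $d$ the problem contains the classical problem $R||C_{max}$, so the question becomes how well it can be approximated.

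This paper gives a polynomial time $2$-approximation algorithm for any number of types, when all overheads are zero (Corollary~\ref{cor:main}). This is the ratio of Lenstra, Shmoys and Tardos \cite{Lenstra} for machines that do not overheat. A recent preprint \cite{Barriers} rules out every smaller constant for $R||C_{max}$ under a complexity hypothesis; by that result, our ratio is optimal under the same hypothesis. Still for zero overheads, we obtain a substitute for the interval property that holds for every $d$. If a task-combination is a convex combination of task-combinations that can be finished in time $L$, then it can be finished in time $2L$. Here the constant $2$ is optimal unconditionally (Theorem~\ref{thm:hull}).

The difficulty is that the time needed by a machine is not monotone in its set of jobs. If all $k^i_v$ equal $1$, then $100$ jobs of one type take $10000$ time units, but with one job of another type inserted in the middle they take $5001$. So rounding a fractional schedule can hurt in both directions. Rounding up may add a job of length $L$. Rounding down may remove a job that separates two batches, which doubles their time. Either loss alone uses up the factor $2$, and we must keep them from accumulating.

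We describe each machine by a polytope with exponentially many load inequalities. At most two of them are tight at any point, and the pairs that can be tight together are edges of a tree. As a tree has no cycle, an iterative rounding procedure can continue until it meets a machine with at most three fractional coordinates. The main step shows that all load inequalities of that machine can then be replaced by a single inequality, which tolerates one rounding error in either direction.

We also treat arbitrary overheads. Here we do not reach the ratio $2$; a coarser rounding gives the ratio $10$ (Theorem~\ref{thm:overhead}).

\subsection{Related works}

In $R||C_{max}$, every job has an arbitrary processing time on every machine, and the load of a machine is the sum of the processing times of its jobs. Lenstra et al.\ \cite{Lenstra} give a $2$-approximation by rounding a vertex of a linear program, and prove that a ratio below $3/2$ is NP-hard. Shmoys and Tardos \cite{Shmoys} round arbitrary fractional solutions by sorting the jobs of each machine. The book of Lau et al.\ \cite{Lau} presents the method of iterative relaxation, which our algorithm follows. Verschae and Wiese \cite{Verschae} show that the configuration LP has integrality gap $2$. The conditional lower bound $2-\varepsilon$ is from \cite{Barriers}; none of our proofs depends on it.

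Non-additive loads have also been studied. Svitkina and Fleischer \cite{Svitkina} consider monotone submodular loads. For $n$ jobs they obtain the ratio $O(\sqrt{n\log n})$ and prove a nearly matching lower bound in the oracle model. Deng et al.\ \cite{Deng} let the load be a monotone symmetric norm of the processing times. They obtain the ratio $O(\log n)$ in general, and $3+\varepsilon$ for the makespan under top-$k$ norms. In these models an additional job never lowers a load, so they do not cover our problem.

Other works share single features with our model. Kouteck\'y and Zink \cite{Koutecky} prove that with additive loads and binary multiplicities, the exact problem on unrelated machines is NP-hard for four types. Correa et al.\ \cite{Correa} consider splittable jobs with setup times, a continuous relative of our problem with linear batch times, and obtain the ratio $(3+\sqrt5)/2$. We borrow their threshold rounding in Section~\ref{sect:overhead}. In colored bin packing \cite{Dosa,Borges}, neighbouring items must have different colors, and the ordering condition in Lemma~\ref{lemma:f}.1 is well known there. We know of no earlier approximation guarantee for the model of \cite{CaoJin} with an arbitrary number of types.

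Section~\ref{sect:one} constructs the polytope of one machine and shows how to relax it. Section~\ref{sect:many} gives the algorithm, the lower bounds and the extension to overheads. \emph{All overheads are zero until Section~\ref{sect:overhead}.}

\section{The one machine case}\label{sect:one}

Fix a machine $v$ and a positive integer $L$, and write $k^i$ for $k^i_v$. Let $f(x)$ be the least time in which $v$ can finish the task-combination $x$, and let $S_v=\{x\in\mathbb{Z}_{\geq0}^d\mid f(x)\leq L\}$. Put $u_i=\lfloor L/k^i\rfloor$.

The first theorem describes $S_v$ by linear inequalities.

\begin{theorem}\label{thm:K}
There is a polytope $K_v$, given by the bounds $0\leq x_i\leq u_i$ and by further inequalities called \emph{load inequalities}, with the following properties.
\begin{enumerate}
\item The integer points of $K_v$ are exactly the points of $S_v$.
\item The load inequalities are the nodes of a tree. At any point of $K_v$ at most two of them are tight, and if two are tight then they are adjacent in the tree.
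\item The load inequalities have polynomial encoding length and can be separated in polynomial time.
\end{enumerate}
\end{theorem}

We first derive a formula for $f$.

\begin{definition}
For an integer $q\geq0$, let
$$Q_q(a,s)=(2q+1)a-q(q+1)s.$$
For real $a\geq0$ and $s>0$, let $Q(a,s)=\max_{q\geq0}Q_q(a,s)$.
\end{definition}

Let $\psi$ be the convex function on $[0,\infty)$ that equals $y^2$ at integers $y$ and is linear between consecutive integers. Its piece on $[q,q+1]$ is $(2q+1)y-q(q+1)$. Hence $Q(a,s)=s\,\psi(a/s)$, and
\begin{equation}\label{eqn:piece}
Q(a,s)=Q_q(a,s)\quad\text{if and only if}\quad q\leq a/s\leq q+1.
\end{equation}

\begin{lemma}\label{lemma:Q}
\begin{enumerate}
\item For integers $a\geq 0$ and $s\geq 1$, $Q(a,s)$ is the least sum of squares of $s$ non-negative integers with sum $a$. It is attained by the \emph{balanced} partition, whose parts differ by at most $1$.
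\item $Q$ is non-decreasing in $a$ and non-increasing in $s$, and $Q(a,s)\geq\max(a,a^2/s)$.
\item $Q(a,s)\leq 2Q(a,2s)$ and $Q(2a,2s)=2Q(a,s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. By convexity, every partition costs at least $s\,\psi(a/s)$. The balanced partition has all parts on one linear piece of $\psi$, so it attains this value. (Compare \cite[Equation~(1)]{CaoJin}.)

2. Every $Q_q$ is monotone in the stated way, $Q_0(a,s)=a$, and $\psi(y)\geq y^2$.

3. The convex function $\psi(2y)$ agrees with $4\psi(y)$ at integers, and the latter is linear in between. So $\psi(2y)\leq4\psi(y)$; take $y=a/(2s)$. The equation is clear. \qed
\end{proof}

For a real vector $x\geq 0$, let $s_i(x)=1+\sum_{j\neq i}x_j$. We call type $i$ \emph{hot} at $x$ if $x_i\geq s_i(x)$. A hot type has $x_i\geq x_j+1$ for all $j\neq i$, so at most one type is hot.

\begin{lemma}\label{lemma:f}
\begin{enumerate}
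\item A collection with $b_i$ batches of each type $i$ can be ordered with no two neighbours of equal type if and only if $b_i\leq s_i(b)$ for all $i$.
\item For every task-combination $x$,
\begin{equation}\label{eqn:f}
f(x)=\sum_i k^i\,Q(x_i,s_i(x)).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
1. The condition is necessary, since two batches of type $i$ need another batch between them. For the converse let $b_1$ be the largest entry. Open $b_1$ groups, each starting with a batch of type $1$. Deal the other batches, type after type, cyclically to the groups $1,\ldots,b_1$. No group receives a type twice, and each of the first $b_1-1$ groups receives a batch. Concatenate the groups.

2. Type $i$ has at most $s_i(x)$ batches, so $f(x)$ is at least the right side. If $x_i\leq s_i(x)$ for all $i$, every job can form its own batch by part 1. Otherwise one type has $x_i>s_i(x)$. Split it into $s_i(x)$ balanced batches, and put one of the other jobs into each gap. Both schedules attain the right side. \qed
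\end{proof}

From now on we use (\ref{eqn:f}) to define $f(x)$ for all real $x\geq0$. A type with $x_j\leq s_j(x)$ contributes just $k^jx_j$.

\begin{definition}\label{def:K}
Let $\kappa^i=L/2-k^i$ if $4k^i<L<\frac92k^i$, and let $\kappa^i=k^i$ otherwise. For $1\leq i\leq d$ and $0\leq q\leq u_i$, the load inequality $I_{i,q}$ is
$$\sum_jk^jx_j+\kappa^i\bigl(Q_q(x_i,s_i(x))-x_i\bigr)\leq L.$$
The inequalities $I_{1,0},\ldots,I_{d,0}$ coincide and count as one, the \emph{root}. The tree joins $I_{i,q-1}$ to $I_{i,q}$ for $1\leq q\leq u_i$.
\end{definition}

Note that $\kappa^i\geq k^i$. The larger value of $\kappa^i$ is needed only in Case~4 of the proof of Theorem~\ref{thm:safe}.

\begin{proof}[of Theorem~\ref{thm:K}]
Let $0\leq x_i\leq u_i$ for all $i$. We determine which load inequalities have the largest left side at $x$. If type $i$ is not hot, then by (\ref{eqn:piece}) every $I_{i,q}$ with $q\geq1$ has a smaller left side than the root. If type $i$ is hot, the largest left side belongs exactly to those $I_{i,q}$ with $q\leq x_i/s_i(x)\leq q+1$; such $q$ are at most $u_i$. This proves properties 2 and 3. It also gives two facts that we use later.
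\begin{enumerate}
\item[Fact~1.] $f(x)\leq L$ for all $x\in K_v$. (The largest left side is at least $f(x)$, as $\kappa^i\geq k^i$.)
\item[Fact~2.] If two load inequalities are tight at $x\in K_v$, then some type $i$ is hot at $x$, and $x_i/s_i(x)$ is an integer.
\end{enumerate}

By Fact~1, the integer points of $K_v$ lie in $S_v$. Conversely let $x\in S_v$. Then $k^ix_i\leq L$, so $x_i\leq u_i$. The largest left side equals $f(x)$, unless some type has both $x_i>s_i(x)$ and $\kappa^i\neq k^i$. In that case
$$\tfrac92>L/k^i\geq Q_1(x_i,s_i(x))\geq s_i(x)+3.$$
This forces $s_i(x)=1$ and $x_i=2$. The largest left side is then $2k^i+2\kappa^i=L$. So $x\in K_v$ in all cases. \qed
\end{proof}

\subsection{More properties of $K_v$}

The \emph{cell} of a point $z$ is the box $C(z)=\prod_i\bigl[\lfloor z_i\rfloor,\lceil z_i\rceil\bigr]$. Its integer points are its \emph{corners}. Two corners are \emph{adjacent} if they differ in exactly one coordinate.

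\begin{definition}
Let $\ell$ be an affine function. A corner $x$ of $C(z)$ is \emph{reachable} if $\ell(x)\leq L$, or if $\ell(x')<L$ for some adjacent corner $x'$. The function $\ell$ is \emph{safe} for $z$ if $\ell(z)\leq L$ and every reachable corner $x$ has $f(x)\leq2L$.
\end{definition}

The purpose of this definition is the following.
\begin{enumerate}
\item[Fact~3.] Let $\ell$ be safe for $z$. If $y\in C(z)$ has at most one fractional coordinate and $\ell(y)\leq L$, then $f\leq2L$ at every corner of $C(y)$.
\end{enumerate}
Indeed, if $y$ lies strictly between adjacent corners $x$ and $x'$, then $\ell(x)>L$ implies $\ell(x')<L$. So both corners are reachable.

The next theorem is the main step of the paper.

\begin{theorem}\label{thm:safe}
Let $z\in K_v$. Suppose that $z$ has at most two fractional coordinates, or that it has three and two load inequalities are tight at $z$. Then a safe function for $z$ can be found in polynomial time. Its encoding length is polynomial in that of $L$ and $k^1,\ldots,k^d$.
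\end{theorem}

Usually the safe function is a linear piece of $f$, but it need not be a piece that is tight at $z$. We take the piece that is exact when just one of the coordinates other than the hot one is rounded up. The following estimates bound the error of this piece at the remaining corners.

\begin{lemma}\label{lemma:num}
Let $A\geq1$ and $\sigma\geq2$ be integers. Put
$$q=\lceil A/\sigma\rceil-1,\qquad\mu=2q+1,\qquad\lambda=q(q+1),$$
$$R(s)=Q(A,s)-(\mu A-\lambda s),\qquad M=\max\bigl(A,\;Q(A-1,\sigma+1)\bigr).$$
Then $Q(a,\sigma)=\mu a-\lambda\sigma$ for $a\in\{A-1,A\}$, and the following hold.
\begin{enumerate}
\item $\mu\leq M$ and $\lambda\leq M$.
\item $R(\sigma+2)\leq\lambda$.
\item $\lambda+R(\sigma+1)\leq Q(A,\sigma+1)$.
\item $\mu+R(\sigma+1)\leq M$, except for $(A,\sigma)=(5,2)$, where the left side is $7$.
\item If $q\leq1$ and $\sigma\geq3$, then $Q(A,\sigma-1)-Q(A,\sigma)\leq M-1$.
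\end{enumerate}
\end{lemma}

These are short computations, which we carry out in the appendix.

\begin{proof}[of Theorem~\ref{thm:safe}]
Every corner $x$ of $C(z)$ has $x_j\leq u_j$, that is, $k^jx_j\leq L$. In particular $k^j\leq L$ whenever $z_j$ is fractional.

\medskip\noindent\emph{Case 1 (no type is hot at $z$).}
By Fact~2, $z$ has at most two fractional coordinates. Take $\ell(x)=\sum_jk^jx_j$. Then $\ell(z)\leq L$, and a reachable corner $x$ has $\ell(x)\leq2L$. If $x_i\leq s_i(x)$ for all $i$, then $f(x)=\ell(x)$ and we are done.

Otherwise $x_i-s_i(x)\geq1$ for some $i$, whereas $z_i-s_i(z)<0$. Rounding one coordinate changes this difference by less than $1$. So there are two fractional coordinates, both roundings increase the difference, and $x_i=s_i(x)+1$. In particular no coordinate $j\neq i$ is rounded up. Therefore $\ell(x)\leq L+k^i$ and
$$f(x)=\ell(x)+2k^i\leq L+3k^i.$$
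If $x_i\geq3$, this is at most $2L$. If $x_i=2$, then $s_i(x)=1$ and $f(x)=4k^i\leq2L$.

\medskip
In the other cases some type is hot at $z$, say type $1$. We divide all times by $k^1$, so that $k^1=1$; now $L$ need not be an integer. We call the coordinates $j\geq2$ \emph{separators}. For a point $x$ write
$$a=x_1,\qquad s=s_1(x),\qquad P(x)=\sum_{j\geq2}k^jx_j,$$
and write $\bar a,\bar s$ for the values of $a,s$ at $z$. Since $z_1\geq z_j+1$ for $j\geq2$, every $x\in C(z)$ has $x_j\leq x_1$. Hence
$$f(x)=P(x)+Q(a,s)\quad\text{on } C(z).$$

Let $\theta<3$ be the sum of the fractional parts of the separators of $z$. Put $A=\lceil\bar a\rceil$, and put $\sigma=\bar s-\theta+1$ if $\theta\leq2$ and $\sigma=\bar s-\theta+2$ otherwise. Then $\sigma\geq2$ is an integer, and $\bar s\leq\sigma+1$. Take $q,\mu,\lambda,R,M$ from Lemma~\ref{lemma:num}. We have $A\leq L$, and $Q(A-1,\sigma+1)\leq Q(\bar a,\bar s)\leq L$ by Fact~1. So
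\begin{equation}\label{eqn:M}
\mu\leq M\leq L\quad\text{and}\quad\lambda\leq M\leq L.
\end{equation}
We call $z$ \emph{exceptional} if $\bar a$ is fractional, $\sigma=2$, and either $A=3$ and $4<L<\frac92$, or $A=4$ and $7<L<8$.

\medskip\noindent\emph{Case 2 ($\theta>2$).}
Three separators are fractional, so $\bar a=A$. Also $\bar s=\sigma+\theta-2$. Take $\ell(x)=L\cdot(\sigma+1-s)$. Then $\ell(z)=(3-\theta)L<L$, and a reachable corner $x$ has $s\geq\sigma$. For such a corner, $P(x)\leq P(z)+(3-\theta)L$ and
$$Q(A,s)\leq Q(A,\sigma)=\mu A-\lambda\bar s+(\theta-2)\lambda\leq Q(A,\bar s)+(\theta-2)L.$$
Adding these bounds gives $f(x)\leq f(z)+L\leq2L$.

\medskip\noindent\emph{Case 3 ($\theta\leq2$ and $z$ is not exceptional).}
Take
$$\ell(x)=P(x)+\mu a-\lambda s.$$
Then $\ell(z)\leq f(z)\leq L$. A corner at which $h$ separators are rounded up has $s=\sigma-1+h$. Every reachable corner $x$ satisfies one of the following:
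\begin{enumerate}
\item[(a)] $\ell(x)\leq L$;
\item[(b)] $\ell(x)\leq2L-\lambda$, and $s\geq\sigma$;
\item[(c)] $\ell(x)\leq L+\lambda$, and some fractional separator is rounded down at $x$;
\item[(d)] $\ell(x)<L+\mu$, $a=A$, and $\bar a$ is fractional.
\end{enumerate}
To see this, let $x'$ be an adjacent corner with $\ell(x')<L$, and note that separator $j$ has coefficient $k^j-\lambda$ in $\ell$. We get (a), (b), (c) or (d) according as $x'$ has a larger first coordinate, a smaller separator, a larger separator or a smaller first coordinate. We now distinguish three ranges of $s$.

\smallskip
\emph{Let $s=\sigma$.} Then $f(x)=\ell(x)$, which is at most $2L$ by (\ref{eqn:M}).

\smallskip
\emph{Let $s>\sigma$.} Then $f(x)-\ell(x)\leq\lambda$. For $s=\sigma+1$ this follows from $Q(a,\sigma+1)\leq Q(a,\sigma)$. For $s=\sigma+2$, three separators are fractional, so $a=A$ and Lemma~\ref{lemma:num}.2 applies. This settles (a) and (b).

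In (c) and (d), $z$ has a fractional coordinate besides the separators that are rounded up. So $z$ has three fractional coordinates, $s=\sigma+1$, $a=A$, and $f(x)=\ell(x)+R(\sigma+1)$. In (c) we have $\bar a=A$, and Lemma~\ref{lemma:num}.3 gives
$$f(x)\leq L+Q(A,\sigma+1)\leq L+f(z)\leq2L.$$
In (d) we need $\mu+R(\sigma+1)\leq L$. This follows from Lemma~\ref{lemma:num}.4 unless $(A,\sigma)=(5,2)$. Then $\bar a>4$ and $\bar s\leq3$. Since $z$ has three fractional coordinates, Fact~2 shows that $\bar a/\bar s$ is an integer, so it is at least $2$. Hence $L\geq\bar a^2/\bar s>8$, while $\mu+R(\sigma+1)=7$.

\smallskip
\emph{Let $s=\sigma-1$.} Here (b) does not occur. Put $W=P(x)+Q(a,\sigma)=\ell(x)-\lambda$. As $2(\sigma-1)\geq\sigma$, Lemma~\ref{lemma:Q} gives $f(x)\leq2W$. We have $W\leq L$ in (a) and (c), and also in (d) if $q\geq2$, since then $\mu\leq\lambda$.

There remains (d) with $q\leq1$. Now $\mu-\lambda=1$, so $W<L+1$. If $\sigma\geq3$, Lemma~\ref{lemma:num}.5 gives $f(x)\leq W+M-1\leq2L$. If $\sigma=2$, then $s=1$, $P(x)=0$, $f(x)=A^2$ and $A\leq4$. For $A\leq2$ we have $A^2\leq2A\leq2L$. For $A=3$ we have $W=5$ and so $L>4$; as $z$ is not exceptional, $L\geq\frac92$. For $A=4$ we have $W=8$ and so $L>7$; as $z$ is not exceptional, $L\geq8$. In both cases $A^2\leq2L$.

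\medskip
If $z$ is exceptional, at most two separators are fractional. The corners then have $s\in\{1,2,3\}$, and $P(x)=0$ when $s=1$. Table~\ref{table:exc} lists the values needed in the last two cases.

\begin{table}
\centering
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{2.2mm}
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
 & $(a,s)$ & $(2,1)$ & $(3,1)$ & $(2,2)$ & $(3,2)$ & $(2,3)$ & $(3,3)$\\
Case 4 & $f-P$ & $4$ & $9$ & $2$ & $5$ & $2$ & $3$\\
 & $\ell-P$ & $L$ & $2L-1$ & $2$ & $L+1$ & $4-L$ & $3$\\
\hline
 & $(a,s)$ & $(3,1)$ & $(4,1)$ & $(3,2)$ & $(4,2)$ & $(3,3)$ & $(4,3)$\\
Case 5 & $f-P$ & $9$ & $16$ & $5$ & $8$ & $3$ & $6$\\
 & $\ell-P$ & $8$ & $12$ & $4$ & $8$ & $0$ & $4$\\
\hline
\end{tabular}
\caption{The corners in the two exceptional cases.}\label{table:exc}
\end{table}

\noindent\emph{Case 4 ($z$ is exceptional, $A=3$, $4<L<\frac92$).}
Here $\kappa^1=L/2-1$. Take the left side of $I_{1,1}$, namely
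$$\ell(x)=P(x)+a+(L-2)(a-s).$$
Then $\ell(z)\leq L$. The corner with $(a,s)=(3,1)$ is not reachable, because $\ell>L$ there and $\ell\geq L$ at all adjacent corners. The coefficients of the fractional coordinates in $\ell$ have absolute value at most $L$, so $\ell\leq2L$ at reachable corners. By the table, $f\leq\ell$ at these corners unless $(a,s)=(2,3)$.

From a corner with $(a,s)=(2,3)$ one can only raise $a$, which raises $\ell$, or lower a separator, which lowers $\ell$ by $k^j-(L-2)\leq2$. So if this corner is reachable, then $\ell(x)\leq L+2$ and $f(x)=\ell(x)+L-2\leq2L$.

\medskip\noindent\emph{Case 5 ($z$ is exceptional, $A=4$, $7<L<8$).}
Take $\ell(x)=P(x)+4a-4s$. Since $4a-4s$ is the average of $Q_1(a,s)$ and $Q_2(a,s)$, we have $\ell(z)\leq f(z)\leq L$. The corner with $(a,s)=(4,1)$ is not reachable, because $\ell\geq8>L$ there and at all adjacent corners. At the other corners $f\leq\ell+3$. The coefficients of the fractional coordinates in $\ell$ have absolute value at most $4$. So a reachable corner has $f(x)\leq L+7<2L$. \qed
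\end{proof}

\section{Multiple machines case}\label{sect:many}

Section~\ref{sect:alg} describes the approximation algorithm and Section~\ref{sect:proof} proves it correct. We write $f_v$ for the function $f$ of machine $v$, and $\mathbf{n}=(n_1,\ldots,n_d)\neq0$.

\subsection{Algorithm}\label{sect:alg}

\begin{definition}
A \emph{fractional schedule} for $L$ is a tuple $z=(z_1,\ldots,z_p)$ with $z_v\in K_v$ for every machine $v$ and $z_1+\ldots+z_p=\mathbf{n}$.
\end{definition}

By Theorem~\ref{thm:K}.1, a schedule with makespan at most $L$ yields a fractional schedule for $L$. We use the following form of the ellipsoid method \cite{GLS}. If a polytope is given by inequalities of polynomial encoding length that can be separated in polynomial time, then one can find a vertex, or decide that the polytope is empty, in polynomial time. By Theorem~\ref{thm:K}.3, this applies to the set of fractional schedules.

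\begin{theorem}\label{thm:round}
Suppose that all overheads are zero. If there is a fractional schedule for $L$, then a schedule with makespan at most $2L$ can be found in polynomial time.
\end{theorem}

\begin{corollary}\label{cor:main}
If all overheads are zero, there is a deterministic $2$-approximation algorithm whose running time is polynomial in $p$, $d$ and the binary length of the numbers $n_i$ and $k^i_v$.
\end{corollary}

\begin{proof}
Start with $L_0=0$ and $L_1=\sum_ik^i_1n_i^2$. Then the optimum exceeds $L_0$, and there is a fractional schedule for $L_1$. Binary search preserves both statements and ends with $L_1=L_0+1$. The optimum is an integer, so it is at least $L_1$. Apply Theorem~\ref{thm:round} to $L_1$. \qed
\end{proof}

The rounding procedure starts from a fractional schedule $z$. Each machine is \emph{original}, \emph{relaxed} or \emph{free}, and at first all are original. A relaxed machine $v$ carries an affine function $\ell_v$. At any moment, $\Pi$ denotes the polytope of all $y=(y_1,\ldots,y_p)$ such that
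\begin{itemize}
\item $y_1+\ldots+y_p=\mathbf{n}$, and $y_v\in C(z_v)$ for every $v$;
\item $y_v$ satisfies the load inequalities of $v$, for every original $v$;
\item $\ell_v(y_v)\leq L$, for every relaxed $v$.
\end{itemize}
The following steps keep $z\in\Pi$.
\begin{enumerate}
\item If some fractional coordinate of $z$ is an integer at some point $y\in\Pi$, replace $z$ by $y$ and go to Step~1.
\item Replace $z$ by a vertex of $\Pi$.
\item If $z_v$ satisfies the hypothesis of Theorem~\ref{thm:safe} for some original machine $v$, let $\ell_v$ be a safe function for $z_v$, make $v$ relaxed, and go to Step~1.
\item If $z_v$ has at most one fractional coordinate for some relaxed machine $v$, make $v$ free and go to Step~1.
\item Round the remaining fractional coordinates as in the proof of Theorem~\ref{thm:round} below.
\end{enumerate}

The cells $C(z_v)$ never grow, so integer coordinates stay fixed, and $z_v\in K_v$ as long as $v$ is original. Step~2 changes no cell, because Step~1 has just failed. Hence we return to Step~1 at most $pd+2p$ times. Step~1 needs two feasibility tests for each fractional coordinate. All constraints of $\Pi$ have polynomial encoding length, so Steps 1--4 take polynomial time in total.

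\subsection{Proof of Theorem~\ref{thm:round}}\label{sect:proof}

The following lemma describes the situation in which Step~5 is reached. Let $r_v$ be the number of fractional coordinates of $z_v$ at that moment.

\begin{lemma}\label{lemma:end}
When Step~5 is reached, the following hold.
\begin{enumerate}
\item Every type is fractional on exactly two machines or on none. Every relaxed machine has $r_v=2$, and every free machine has $r_v=0$.
\item No machine is original.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $r=\sum_vr_v$, and regard $\Pi$ as a polytope in the $r$ fractional coordinates. As Step~1 has failed, no cell bound on these coordinates is tight anywhere on $\Pi$. Let $d'$ be the number of types that have a fractional coordinate. Such a type has at least two, because $n_i$ is an integer. So $d'\leq r/2$.

Let $c_v$ be the number of inequalities of machine $v$ that are tight at $z$. An original machine has $r_v\geq4$ and $c_v\leq2$, or $r_v=3$ and $c_v\leq1$. A relaxed machine has $r_v\geq2$ and $c_v\leq1$. A free machine has $c_v=0$. Thus $c_v\leq r_v/2$ for all $v$. Since $z$ is a vertex,
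$$r\leq d'+\sum_vc_v\leq\frac r2+\frac r2.$$
So $d'=r/2$ and $c_v=r_v/2$ for all $v$, which proves part 1. It also shows that every original machine has $c_v=2$ and every relaxed machine has $c_v=1$. Moreover, exactly $r$ constraints are tight at $z$, counting the $d'$ equations, and they are linearly independent.

\smallskip
2. Suppose that $v$ is original. Let $G$ be the face of $\Pi$ on which all these $r$ constraints hold with equality, except possibly the two of machine $v$. Then $G$ lies in a plane, and near $z$ it is a two-dimensional wedge. As $\Pi$ is bounded, $G$ is a polygon with at least three sides.

For each side of $G$, choose a constraint of $\Pi$ that is tight on this side but not on all of $G$. Different sides get different constraints. The chosen constraint is not a cell bound, since these are never tight. It is neither an equation nor the inequality of a relaxed machine, since these are tight on all of $G$. It does not belong to another original machine either. Indeed, such a machine has two load inequalities that are tight on all of $G$, and by Theorem~\ref{thm:K}.2 no third one can become tight.

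So every side gets a load inequality of $v$. The inequalities of two consecutive sides are both tight at their common endpoint, and hence are adjacent in the tree of Theorem~\ref{thm:K}.2. Walking around $G$ gives a cycle in this tree, a contradiction. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:round}]
Let $v$ be a free machine. By Lemma~\ref{lemma:end}, $z_v$ is integral. It is a corner of the cell that $v$ had when it became free, so $f_v(z_v)\leq2L$ by Fact~3.

All other machines are relaxed. Join machine $v$ to type $i$ if the $i$-th coordinate of $z_v$ is fractional. By Lemma~\ref{lemma:end}, the edges of this bipartite graph form disjoint cycles. Choose a perfect matching in each cycle. Every relaxed machine $v$ rounds its matched coordinate in a direction that does not increase $\ell_v$. The other fractional coordinate of the same type is rounded in the opposite direction. The two fractional parts sum to $1$, so every type keeps its total $n_i$.

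For a relaxed machine $v$, perform its own rounding first. The resulting point has one fractional coordinate and satisfies $\ell_v\leq L$. By Fact~3, we get $f_v\leq2L$ whichever way the last coordinate is rounded. The proof of Lemma~\ref{lemma:f} supplies the batches and their order. \qed
\end{proof}

\subsection{The factor 2 and the interval property}\label{sect:tight}

Let $S(L)=S_1+\ldots+S_p$ be the set of task-combinations that the machines can finish together in time $L$. For $d=2$, every line parallel to an axis meets $S(L)$ in consecutive integer points \cite[Theorem~3]{CaoJin}.

This fails for $d=3$. Take $L=9$ and two machines with
$$(k^1_1,k^2_1,k^3_1)=(2,9,1),\qquad(k^1_2,k^2_2,k^3_2)=(1,9,10).$$
Then $(3,1,0)\in S(9)$: machine $1$ runs the job of type $2$, and machine $2$ runs the rest. Also $(3,1,2)\in S(9)$: machine $1$ runs the types $1,3,1,3,1$ in time $8$, and machine $2$ runs the job of type $2$. But $(3,1,1)\notin S(9)$. The job of type $3$ must go to machine $1$, so the job of type $2$ must be alone on machine $2$. Machine $1$ then needs time $2(4+1)+1=11$.

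What remains true for all $d$ is convexity up to a factor $2$ in time.

\begin{theorem}\label{thm:hull}
Suppose that all overheads are zero.
\begin{enumerate}
\item Every integer point in the convex hull of $S(L)$ belongs to $S(2L)$.
\item No constant smaller than $2$ makes part 1 true for all instances.
\item A polynomial time $\rho$-approximation algorithm for arbitrary $d$ gives one for $R||C_{max}$.
\end{enumerate}
\end{theorem}

Part 2 can also be derived from the integrality gap in \cite{Verschae}. In the instance below, the loss comes from overheating instead.

\begin{proof}
1. The convex set $K_1+\ldots+K_p$ contains $S(L)$, and hence its convex hull. Apply Theorem~\ref{thm:round}.

2. Let $m$ be even and $L=m^2/2+1$. Take $m$ jobs of each type $1,\ldots,m$, and $m-1$ jobs of a type $0$. For $1\leq i\leq m$ there are two machines $v_i$ and $w_i$, with $k^0_{v_i}=k^i_{v_i}=1$ and $k^i_{w_i}=L$. All other coefficients are $3L$.

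In time $L$, machine $v_i$ can run $m$ jobs of type $i$ together with one job of type $0$. Give this task-combination weight $1-1/m$ and the empty one weight $1/m$, and let $w_i$ run one job of type $i$. This writes $\mathbf{n}$ as a point of the convex hull of $S(L)$. In a schedule with makespan at most $2L$, some $v_i$ gets no job of type $0$, and $w_i$ gets at most one job. So $v_i$ needs time at least $(m-1)^2$, and $(m-1)^2/L$ tends to $2$.

3. Give each job its own type, and let $k^i_v$ be the processing time of job $i$ on machine $v$. Then every batch has length $1$. (Zero processing times can be replaced by $1$ after multiplying all the others by a large integer.) \qed
\end{proof}

With batch times $k^i_vx^\alpha$ and $L=2(m/2)^\alpha+1$, the quotient in the proof of part 2 tends to $2^{\alpha-1}$. So part 1 is false for every exponent $\alpha>2$.

\subsection{The case with overheads}\label{sect:overhead}

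\begin{theorem}\label{thm:overhead}
For arbitrary overheads $t^i_v\geq0$ and any number of types, there is a deterministic polynomial time $10$-approximation algorithm.
\end{theorem}

We round one linear program twice. The first rounding, a threshold rounding as in \cite{Correa}, provides room for all jobs. The second, in the style of \cite{Shmoys}, provides enough batches to separate one another.

\begin{proof}
We omit the indices of a pair $(v,i)$ when they are clear. Given $L$, let $u_{vi}$ be the largest integer $u\leq n_i$ with $t+ku^2\leq L$, or $0$ if there is none. The linear program has variables $x_{vi}$, $b_{vi}$, $c_{vi}$ for the number of jobs, the number of batches and their total time:
\begin{gather*}
0\leq b\leq x\leq ub,\qquad c\geq tb+kQ_q(x,b)\quad(0\leq q\leq u),\\
\sum_vx_{vi}=n_i,\qquad\sum_ic_{vi}\leq L,\qquad b_{vi}\leq1+\sum_{j\neq i}b_{vj}.
\end{gather*}
Its constraints can be separated by (\ref{eqn:piece}), and it is feasible if the optimum is at most $L$. By binary search, it suffices to turn a solution into a schedule with makespan at most $10L$.

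Ignore the pairs with $b=0$. For the others we may assume $c=tb+kQ(x,b)$. Call a pair \emph{thick} if $b\geq1$, and \emph{thin} otherwise. For a thin pair let $\beta=x/b\in[1,u]$ and $g=t+k\psi(\beta)$. Then $t+k\leq g\leq L$ and $c=bg$. Let $T_v$ be the sum of $c$ over the thin pairs of machine $v$.

\medskip\noindent\emph{Quotas.}
Consider variables $y\in[0,1]$ on the thin pairs, with $\sum_vy\beta=\sum_vb\beta$ for each type and $\sum_iyg\leq T_v$ for each machine. The choice $y=b$ is feasible. Take a vertex $y$. In the bipartite graph of the pairs with fractional $y$, no component has more edges than nodes. So, as in \cite{Lenstra}, we can assign each such pair to its machine or to its type, with no node used twice.

Define integer quotas $X$ as follows. A thick pair gets $X=\lfloor2x\rfloor$, which is at least $4x/3$ since $x\geq1$. A thin pair with $0<y<1/4$ that is assigned to its type gets $X=0$. Every other thin pair gets $X=\lceil4y\beta/3\rceil$. Type $i$ loses at most one pair, which has $y\beta\leq n_i/4$. Hence $\sum_vX_{vi}\geq n_i$.

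A thin pair with $y\geq1/4$ has $X^2\leq6y\beta^2$. This is clear for $X=1$; for $X=2$ we have $y\beta>3/4$; and for $X\geq3$ we have $X\leq2y\beta$. So a batch of length $X$ takes time at most $6yg$. Machine $v$ has at most one further thin pair with $X>0$, namely the pair assigned to it. That pair has $y<1/4$ and so $X\leq u$. Therefore one batch of length $X$ for each thin pair of $v$ with $X>0$ takes total time at most
\begin{equation}\label{eqn:quota}
6T_v+L.
\end{equation}

\noindent\emph{Numbers of batches.}
On each machine call one pair with the largest $b$ \emph{leading}, and set $h=\lfloor b\rfloor$ for it. List the other pairs of the machine, first the thin ones by non-increasing $g$ and then the thick ones. Round $b$ to integers $h$ on the listed pairs, so that every single value, every prefix sum of a list, and the sum over the listed pairs of every type goes to its floor or its ceiling. These constraints come from two laminar families and so are totally unimodular \cite{Schrijver}; hence such a rounding exists and can be found in polynomial time.

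Since $b\leq x$, we get $\sum_vh_{vi}\leq n_i$. Each prefix sum of $h-b$ is at most $1$, so summation by parts gives
\begin{equation}\label{eqn:heads}
\sum_{i:\,(v,i)\text{ thin}}h_{vi}\,g_{vi}\leq T_v+L.
\end{equation}

\noindent\emph{The schedule.}
As $\sum_vh_{vi}\leq n_i\leq\sum_vX_{vi}$, we can choose integers $N_{vi}$ with $h\leq N\leq\max(h,X)$ and $\sum_vN_{vi}=n_i$. A thick pair runs its $N$ jobs in $h$ balanced batches. A thin pair with $N>0$ runs them in one batch. No batch is empty, and every pair has at least $h$ batches.

We check the condition of Lemma~\ref{lemma:f}.1, which is trivial for thin pairs. For a thick leading pair $(v,i)$,
$$h_{vi}=\lfloor b_{vi}\rfloor\leq1+\Bigl\lfloor\sum_{j\neq i}b_{vj}\Bigr\rfloor\leq1+\sum_{j\neq i}h_{vj}.$$
For any other thick pair $(v,j)$ of that machine, $h_{vj}\leq\lceil b_{vj}\rceil\leq1+h_{vi}$. So the batches can be ordered.

A thick pair has $b/2\leq h\leq2b$ and $N\leq2x$. By Lemma~\ref{lemma:Q} it takes time at most
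$$2tb+kQ(2x,b/2)\leq2tb+8kQ(x,b)\leq8c.$$
The thin pairs with $0<N\leq X$ are covered by (\ref{eqn:quota}). A thin pair with $N>X$ has $N=h=1$ and takes time $t+k\leq g$, so these pairs are covered by (\ref{eqn:heads}). Altogether machine $v$ needs time at most
$$8(L-T_v)+(6T_v+L)+(T_v+L)\leq10L.$$
This completes the proof. \qed
\end{proof}

We do not know the best ratio in the presence of overheads.

\appendix

\section{A proof of Lemma~\ref{lemma:num}}

\begin{proof}[of Lemma~\ref{lemma:num}]
The choice of $q$ gives $q\sigma\leq A-1<A\leq(q+1)\sigma$. By (\ref{eqn:piece}), $Q(a,\sigma)=\mu a-\lambda\sigma$ for $a\in\{A-1,A\}$. Hence
\begin{equation}\label{eqn:R}
R(\sigma+j)=Q(A,\sigma+j)-Q(A,\sigma)+j\lambda.
\end{equation}
The balanced partition of $A$ into $\sigma\geq2$ parts has one part equal to $q+1$ and another part that is at least $q$. Therefore
\begin{equation}\label{eqn:twoparts}
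Q(A,\sigma)\geq(q+1)^2+q^2=2\lambda+1.
\end{equation}

1. We have $\mu\leq q\sigma+1\leq A$. For $q\leq1$ we have $\lambda<\mu$. For $q=2$ we have $M\geq Q_1(2\sigma,\sigma+1)=4\sigma-2\geq6=\lambda$. For $q\geq3$,
$$M\geq\frac{(q\sigma)^2}{\sigma+1}\geq\frac43q^2\geq\lambda.$$

2. Halving a part of size $m$ as evenly as possible lowers the sum of squares by $\lfloor m^2/2\rfloor$. Halving the two parts named above gives
$$Q(A,\sigma)-Q(A,\sigma+2)\geq\left\lfloor\frac{(q+1)^2}2\right\rfloor+\left\lfloor\frac{q^2}2\right\rfloor=\lambda.$$
Now use (\ref{eqn:R}).

\smallskip
3. By (\ref{eqn:R}) and (\ref{eqn:twoparts}),
\begin{equation}\label{eqn:R1}
R(\sigma+1)\leq Q(A,\sigma+1)-\lambda-1.
\end{equation}

4. If $A\geq q(\sigma+1)$, then $R(\sigma+1)=0$ by (\ref{eqn:piece}), and part 1 applies. This covers $q\leq1$. So let $q\geq2$ and $A<q(\sigma+1)$. Then $Q(\cdot,\sigma+1)$ has slope at most $2q-1$ on $[0,A]$, so $Q(A,\sigma+1)\leq M+2q-1$. With (\ref{eqn:R1}) we get
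$$\mu+R(\sigma+1)\leq M-(q^2-3q+1),$$
which is at most $M$ for $q\geq3$. For $q=2$ we must have $A=2\sigma+1$. Then
$$\mu+R(\sigma+1)=5+Q_1(A,\sigma+1)-Q_2(A,\sigma+1)=7,$$
and this is at most $A$ unless $\sigma=2$.

\smallskip
5. Here $A\leq2\sigma\leq3(\sigma-1)$. Let $D=Q(A,\sigma-1)-Q(A,\sigma)$; we evaluate it by (\ref{eqn:piece}). If $A\leq\sigma-1$, then $D=0$. If $\sigma\leq A\leq2\sigma-2$, then $D=2$ and $A\geq3$. If $A=2\sigma-1$, then $D=4$ and $A\geq5$. If $A=2\sigma$, then $D=6$ and $M\geq Q_1(2\sigma-1,\sigma+1)=4\sigma-5\geq7$. In each case $D\leq M-1$. \qed
\end{proof}

\end{document}
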